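# Worst-Case Throughput of Random Access Relay Networks with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slotted ALOHA network with any number of energy harvesting nodes is studied. The nodes share a collision channel with erasures, have Bernoulli packet and energy arrivals and unlimited batteries, and may relay for one another. For two nodes, the saturated throughput is the standard inner bound on the stability region. We show that it is not an inner bound in general. There are six-node, two-hop networks in which every node is offered an arbitrarily small fraction of its saturated throughput, yet a queue grows linearly with positive probability. We then give the bound that takes its place. It holds for all routing and transmission probabilities and ensures weak stability: every queue is empty in a positive fraction of the slots. If two sources with vanishing access rates may be added, the bound is best possible for every even number of nodes with equal harvesting rates of sum $G<2$. For many nodes with small harvesting rates, the channel utilization guaranteed in this sense tends to $G(2-G)/(2+G)$ rather than $Ge^{-G}$, and to zero when $G\ge2$.

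## I. Introduction

A node that harvests its energy cannot transmit more often than it recharges. It can, however, save energy while it has nothing to send and spend it later. On a shared channel, this freedom affects the service received by every other node.

For slotted ALOHA with unlimited energy, the basic sufficient condition for stability compares each arrival rate with the saturated throughput, which is the service rate when no queue is ever empty [1], [2]. The condition is valid because a node with an empty queue only removes interference. Exact regions are much harder to obtain beyond two nodes; see [3], [4].

Jeon and Ephremides [5] treated two energy harvesting sources. Pappas, Kountouris, Jeon, Ephremides and Traganitis [6], whose work is our starting point, treated a source and a relay that cooperate at the network level. In both papers, a saturated node with harvesting rate $\delta_i$ and transmission probability $q_i$ accesses the channel at rate $\min(\delta_i,q_i)$, and the resulting saturated throughput serves as the inner bound. Other two-node models appear in [7], [8]. For an infinite population with unit batteries and aggregate harvesting rate $G$, Foss, Kim and Turlikov [9] obtained the classical threshold $Ge^{-G}$.

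It is observed in [5]–[7] that batteries destroy the sample-path dominance on which the classical arguments rest, since dummy packets consume energy. This leaves a basic question for larger networks. Is saturation still the worst case, and if it is not, how much traffic can be guaranteed from the access rates alone?

This paper shows that saturation is not the worst case, and that the loss can be an arbitrarily large factor. We prove a sufficient condition for any number of nodes that reduces to the inner bound of [6] for two. We then construct two-hop networks that attain it. In these networks almost every collision involves exactly two nodes, so the available energy destroys as many slots as it possibly can. Instability below nominal capacity is familiar in multiclass queueing networks [10]. Here there is one packet class and no scheduling, and the cause is stored energy.

Our sufficient condition gives weak stability, as defined in Section II; we do not prove that a limiting distribution exists. Our counterexamples are unstable under either definition.

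Section II sets up the model and Section III states the results. The two bounds are proved in Section IV and combined in Section V. Section VI concludes.

## II. System Model

There are $N$ nodes and a destination $D$. At the start of a slot, node $i$ holds $Q_i$ packets and $B_i$ energy units, and neither quantity is bounded. A slot has four steps.

1. Node $i$ harvests one unit with probability $\delta_i$.
2. If it has a packet and energy, it transmits with probability $q_i$, at a cost of one unit.
3. If $i$ is the only transmitter, its packet moves to node $j$ with probability $p_{ij}$, reaches $D$ with probability $p_{iD}$, and otherwise stays. If several nodes transmit, no packet moves.
4. An external packet arrives at node $i$ with probability $\lambda_i$.

All random choices are independent. We write $p_i=p_{iD}+\sum_jp_{ij}$ and assume that $D$ is reachable from every node. The network of [6] is an instance with $N=2$.

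The *access rate* of node $i$, assumed to lie in $(0,1)$, and its odds are
$$a_i=\min(\delta_i,q_i),\qquad \alpha_i=\frac{a_i}{1-a_i}.$$
The *load* $s_i$ is the fraction of slots in which $i$ must transmit alone in order to carry its traffic. It solves
$$p_is_i=\lambda_i+\sum_j s_jp_{ji}.\tag{1}$$
As in [5], [6], the saturated throughput of node $i$ is $\mu_i^s=p_ia_i\prod_{j\ne i}(1-a_j)$. Define the *load factor* $\kappa$ and the saturation threshold by
$$\kappa=\max_i\frac{s_i}{\alpha_i},\qquad \kappa_{\rm sat}=\prod_i(1-a_i).$$
Then
$$\max_i\frac{p_is_i}{\mu_i^s}=\frac{\kappa}{\kappa_{\rm sat}}.\tag{2}$$
Thus every node is offered less than its saturated throughput exactly when $\kappa<\kappa_{\rm sat}$.

A network is *weakly stable* if, from every initial state and for every $i$,
$$\liminf_{T\to\infty}\frac1T\,\#\{t<T:Q_i(t)=0\}>0\quad\text{almost surely}.$$
Then no queue tends to infinity, and the long-run departure rates, if they exist, equal the offered rates.

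A network is *divergent* if, starting with empty queues and batteries, $\liminf_t Q_i(t)/t>0$ with positive probability for some $i$. A divergent network is not weakly stable. Nor is it stable in the sense of [3], [6], which requires proper limiting distributions.

## III. Main Results

We begin with the condition that is valid for all networks.

**Proposition III.1.** *A network is weakly stable if, for every $i$,*
$$s_i<a_i\Big[1-\frac12\sum_{j\ne i}\Big(a_j+\frac{s_j}{1-a_i}\Big)\Big].\tag{3}$$
*In particular, it is weakly stable if*
$$\kappa<\kappa^*(\mathbf a):=\frac{2-\sum_ia_i}{2+\sum_i\alpha_i}.\tag{4}$$

*Proof.* See Section IV-A. ∎

The second result limits what any such condition can promise.

**Proposition III.2.** *Let $\mathcal A$ and $\mathcal C$ be disjoint nonempty sets of relays with harvesting rates in $(0,1)$. Put*
$$g=\sum_{i\in\mathcal A}\delta_i,\qquad g'=\sum_{j\in\mathcal C}\delta_j,\qquad \beta=\frac1{1-\min_{i\in\mathcal A\cup\mathcal C}\delta_i},$$
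*and suppose that $g<1$ and $g\le g'$. For every*
$$\kappa>\kappa_0:=\frac{1-g}{1+\beta g}$$
*there is a divergent two-hop network with load factor $\kappa$. It consists of these relays, with $a_i=\delta_i$, and two sources whose access rates can be taken arbitrarily small.*

*Proof.* See Section IV-B. ∎

To combine the two, fix $\boldsymbol\delta\in(0,1)^n$. Let $\mathcal N_\eta(\boldsymbol\delta)$ be the class of all networks with $n+2$ nodes in which $a_i=\delta_i$ for $i\le n$ and $a_{n+1},a_{n+2}\le\eta$. The *worst-case threshold* $\kappa_{\rm wc}(\boldsymbol\delta)$ is the supremum of those $x\ge0$ for which there is an $\eta>0$ such that every network in $\mathcal N_\eta(\boldsymbol\delta)$ with $\kappa<x$ is weakly stable.

**Theorem III.1.** *Let $G=\sum_i\delta_i$.*

*(i) For every $\boldsymbol\delta$, we have $\kappa_{\rm wc}(\boldsymbol\delta)\ge\kappa^*(\boldsymbol\delta)$. Equality holds if $n$ is even, the rates are equal, and $G<2$.*

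*(ii) For every $\boldsymbol\delta$,*
$$\left|\kappa_{\rm wc}(\boldsymbol\delta)-\Big(\frac{2-G}{2+G}\Big)^{+}\right|\le2\max_i\delta_i .$$

*(iii) For every $\gamma>0$ there is a divergent network with two sources and four relays in which $\sum_is_i<\gamma$ and $p_is_i<\gamma\mu_i^s$ for every node $i$.*

*Proof.* See Section V. ∎

*Remark 1.* Let $K$ be a sum of independent Bernoulli variables with means $a_i$. The identity $2\Pr(K=0)+\Pr(K=1)=2-\mathbb EK+\mathbb E(K-2)^+$ gives
$$\kappa_{\rm sat}-\kappa^*(\mathbf a)=\frac{\mathbb E(K-2)^+}{2+\sum_i\alpha_i}.$$
For two nodes the right side is zero, and (4) is the inner bound of [6]. For more nodes, saturation looks better because it spends energy on collisions of three or more packets. With four relays of rate $0.49$, for example, $\kappa_{\rm sat}\approx0.068$ while $\kappa_{\rm wc}\approx0.0068$.

*Remark 2.* Suppose that all rates are small and the loads are proportional to the $\alpha_i$. The channel utilization $\sum_is_i$ is then close to $\kappa G$. Saturation predicts $Ge^{-G}$, whereas the guaranteed value tends to $G(2-G)^+/(2+G)$. Its maximum is $6-4\sqrt2\approx0.343$, at $G=2\sqrt2-2$.

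*Remark 3.* If $q_i\le\delta_i$ for all $i$, then $\kappa<\kappa_{\rm sat}$ does imply weak stability, as shown at the end of Section IV-A. Lowering each $q_i$ to $a_i$ changes neither the loads nor the saturated throughputs. For $\gamma\le1$, it nevertheless makes the networks of part (iii) weakly stable.

## IV. Analysis

Since batteries may grow without bound, we use time averages rather than stationary distributions. Fix a sample path and a sequence $t_k\to\infty$. For a bounded sequence $\xi_t$, write
$$\langle\xi\rangle=\lim_k\frac1{t_k}\sum_{t<t_k}\xi_t,$$
passing to a subsequence along which all the limits we use exist. Applied to an event, $\langle\cdot\rangle$ denotes its frequency.

Let $\mathbb E_t$ denote expectation given the history before slot $t$. Suppose that $\xi_t$ is bounded and is determined by the end of slot $t+d$, for a fixed $d$. The strong law for martingales, applied to each residue class modulo $d+1$, gives $\sum_{t<T}(\xi_t-\mathbb E_t\xi_t)=o(T)$ almost surely. Hence $\langle\xi\rangle=\langle\mathbb E_t\xi\rangle$, simultaneously for all sequences $(t_k)$. We use this throughout.

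Let $H_i$ and $X_i$ indicate that node $i$ harvests and transmits, respectively. Clearly $\langle X_i\rangle\le a_i$.

### A. Sufficient Conditions

We first show that a backlogged node attains its access rate whatever the other nodes are doing. This is a one-sided version of the discrete-time Burke theorem [11].

**Lemma IV.1.** *Let $Y\in\{0,1\}$ be a fixed function of the transmissions of the nodes other than $i$ in the current slot. From every initial state, almost surely,*
$$\langle X_iY\rangle\ge a_i\langle Y\,\mathbf 1\{Q_i>0\}\rangle .$$

*Proof.* Drop the index $i$. A backlogged node transmits with conditional probability at least $q\delta$, and the nodes transmit independently given the history. This settles the cases $q=1$ and $\delta=1$.

Otherwise choose $\rho\in(0,1)$ with
$$\rho\le\frac{\delta(1-q)}{q(1-\delta)},\tag{5}$$
and give $B(0)$ the law $(1-\rho)\rho^k$, $k\ge0$. Every initial value has positive probability, so almost sure conclusions will hold for each of them.

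Let $\mathcal G_t$ be generated by the node's transmissions before slot $t$, together with all the randomness of the network except the node's initial battery, harvests and transmission coins. Both $Q(t)$ and $Y_t$ are $\mathcal G_t$-measurable. We claim that
$$\Pr(B(t)=k\mid\mathcal G_t)=\rho^kh(k)\quad\text{with $h$ nondecreasing.}$$
This holds at time $0$. Harvesting replaces $h$ by the nondecreasing function
$$\tilde h(k)=(1-\delta)h(k)+(\delta/\rho)h(k-1),\qquad h(-1)=0.$$
By Bayes' rule, the next $h$ is proportional to:

- $\tilde h(k)$, if the queue is empty;
- $\tilde h(k+1)$, if the node transmits;
- $\tilde h(0)$ at $k=0$ and $(1-q)\tilde h(k)$ at $k\ge1$, if it is backlogged and silent.

The first two are nondecreasing. So is the third, because (5) gives
$$(1-q)\tilde h(1)\ge(1-q)(1-\delta+\delta/\rho)h(0)\ge(1-\delta)h(0)=\tilde h(0).$$
This proves the claim, which implies $\Pr(B(t)=0\mid\mathcal G_t)\le1-\rho$. Therefore, on $\{Q(t)>0\}$,
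$$\Pr(X_t=1\mid\mathcal G_t)\ge q\delta+q(1-\delta)\rho .$$
The martingale strong law for $(\mathcal G_t)$ gives the assertion with this constant in place of $a$. If $\delta<q$, equality in (5) makes the constant equal to $\delta$. If $\delta\ge q$, let $\rho\uparrow1$ along a sequence. ∎

*Proof of Proposition III.1.* Let $\hat s_j$ be the frequency with which $j$ transmits alone. Departures cannot exceed arrivals, so $p_j\hat s_j\le\lambda_j+\sum_k\hat s_kp_{kj}$. Since $D$ is reachable from every node, iterating this inequality and comparing with (1) gives $\hat s_j\le s_j$.

Suppose that $\langle Q_i=0\rangle=0$ along some sequence. Applying Lemma IV.1 to $Y$ and to $1-Y$, and using $\langle X_i\rangle\le a_i$, we obtain $\langle X_iY\rangle=a_i\langle Y\rangle$. With $K=\sum_{j\ne i}X_j$, this yields
$$a_i\langle K=0\rangle=\hat s_i\le s_i,\qquad(1-a_i)\langle K=1\rangle=\sum_{j\ne i}\hat s_j\le\sum_{j\ne i}s_j.\tag{6}$$
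In every slot, $2\cdot\mathbf 1\{K=0\}\ge2-K-\mathbf 1\{K=1\}$. Also $\langle K\rangle\le\sum_{j\ne i}a_j$. Together with (6), these contradict (3). Hence (3) implies weak stability.

Now put $x=\sum_{j\ne i}a_j$ and $y=\sum_{j\ne i}\alpha_j$. Since $s_j\le\kappa\alpha_j$ for all $j$, condition (3) holds whenever
$$\kappa<(1-a_i)\frac{2-x}{2+y}.$$
The right side minus $\kappa^*(\mathbf a)$ has the sign of $x-y+xy$. This is nonnegative if $x\ge1$. It is also nonnegative if $x<1$, because then $y\le x/(1-x)$. Thus (4) implies (3). ∎

If $q_j=a_j$ for all $j$, then $\langle K=0\rangle\ge\prod_{j\ne i}(1-a_j)$. The first relation in (6) then contradicts $\kappa<\kappa_{\rm sat}$, which proves Remark 3.

### B. Necessary Conditions in the Worst Case

We now prove Proposition III.2.

**1) The network.** Choose $b\in(0,\beta)$ and set
$$\sigma=b\kappa_0g,\qquad\zeta=1-g-\sigma=\kappa_0+(\beta-b)\kappa_0g .$$
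Take $b$ close enough to $\beta$ that $\kappa_0<\zeta<\kappa$. Note that $b\delta_i<\alpha_i$ for every relay. Let $1/\varepsilon$ be a large integer and put
$$p=\varepsilon^8,\qquad\lambda=\varepsilon^{12},\qquad\theta=bgp .$$
The network is as follows.

| Node | Harvesting rate | Transmission probability | Arrival rate | A lone transmission reaches |
|---|---|---|---|---|
| $S_1$ | $1$ | $\theta$ | $\kappa\theta/(1-\theta)$ | $i\in\mathcal A$ with probability $\delta_i/g$ |
| $S_2$ | $1$ | $\varepsilon^2$ | $\lambda$ | $j\in\mathcal C$ with probability $\delta_j/g'$ |
| $i\in\mathcal A$ | $\delta_i$ | $1-\varepsilon^6$ | $0$ | $D$ with probability $p$ |
| $j\in\mathcal C$ | $\delta_j$ | $1$ | $0$ | $D$ with probability $\lambda/\sigma$ |

The loads in the four rows are
$$\frac{\kappa\theta}{1-\theta},\qquad\lambda,\qquad\frac{\kappa b\delta_i}{1-\theta},\qquad\frac{\sigma\delta_j}{g'}\le b\kappa_0\delta_j .$$
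For small $\varepsilon$, the relays therefore have $a_i=\delta_i$, and the load factor is $\kappa$, attained at $S_1$.

The intended behavior is this. Usually at most one relay of $\mathcal A$ holds a packet. Occasionally $S_2$ passes a packet to $\mathcal C$ while it does. The two relays then collide until the battery of the first is empty. No packet moves in the meantime, so the other relays stay silent and store energy for later collisions.

**2) A hypothetical system.** Suppose that $S_1$ always has a packet and that the relays of $\mathcal C$ never lack energy. The other queues and the batteries of $\mathcal A$ start empty. A relay of $\mathcal C$ that holds a packet then transmits in every slot, so $\mathcal C$ never holds more than one packet in total. We analyze this system first and return to the original one in step 6.

Below, $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, do not depend on $\varepsilon$, the sample path or the sequence $(t_k)$.

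A nonempty relay of $\mathcal A$ is *spent* if its battery has been empty at the start of some slot of its current busy period, including the present slot. Otherwise it is *live*. Let $L$ be the number of packets at live relays. According to the state at its start, a slot is:

- *free*, if $S_2$ and $\mathcal C$ hold no packet;
- *clean*, if it is free and $L\le1$;
- *exceptional*, if some spent relay has a nonempty battery.

An *entry* is the move of a packet from $S_1$ to $\mathcal A$. It is *irregular* if the slot is not free or has $L\ge1$. A *run* of slots of a given kind is a maximal interval of such slots.

Let $I$ be the event that nobody transmits, and let $u=\mathbb E_t\mathbf 1_I$. For $i\in\mathcal A$, let $J_i$ and $U_i$ indicate an entry at $i$ and a departure from $i$. Then
$$\mathbb E_tJ_i=\frac{b\delta_ipu}{1-\theta}.\tag{7}$$
A nonempty relay $i$ transmits with probability at least $\delta_i(1-\varepsilon^6)$, so $\mathbb E_tU_i\ge(\alpha_i-O(\varepsilon^6))pu$. Hence
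$$\mathbb E_t(J_i-U_i)\le-cpu\qquad\text{whenever }Q_i>0.\tag{8}$$

The battery of a spent relay starts from zero and rises with probability at most $\varepsilon^6$ per slot. When positive, it falls with probability at least $c$. Falls cannot outnumber rises, so
$$\langle\text{exceptional}\rangle=O(\varepsilon^6).\tag{9}$$

In a slot that is not free, either $u=0$ or $S_2$ has a packet. Thus $S_2$ passes on a packet with probability at least $\varepsilon^2u$, and it can do so with frequency at most $\lambda$. Moreover, a live relay is silent with probability $\varepsilon^6$. Therefore
$$\langle I,\text{ not free}\rangle\le\varepsilon^{10},\qquad\langle I,\ L\ge1\rangle\le\varepsilon^6.\tag{10}$$
By (7) and (10),
$$\langle\text{irregular entry}\rangle=O(p\varepsilon^6)=O(\varepsilon^{14}).\tag{11}$$
A run of non-clean slots can begin only after an arrival at $S_2$ or an irregular entry. Such runs therefore begin with frequency $O(\lambda)$.

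We will use the smoothed positive part
$$f_r(x)=\begin{cases}0,&x\le-r,\\(x+r)^2/(2r),&-r\le x\le0,\\x+r/2,&x\ge0.\end{cases}$$
It has $0\le f_r'\le1$ and satisfies
$$f_r(x+\xi)\le f_r(x)+f_r'(x)\xi+\xi^2/(2r).\tag{12}$$

**3) Spent relays recover quickly.**

**Lemma IV.2.** $\langle\text{clean, some relay is spent}\rangle=O(\varepsilon^2)$.

*Proof.* Fix $i\in\mathcal A$ and put $w=(1-\delta_i)/p$. Let $\Pi$ be the product of $1-\delta_j$ over the spent relays $j$, so that $c\le\Pi\le1$. Define
$$Z=\begin{cases}-B_i,&i\text{ empty},\\ w(Q_i-1+1/\Pi)-B_i,&i\text{ live},\\ wQ_i,&i\text{ spent}.\end{cases}$$
We follow $f_r(Z)$ with $r=\varepsilon^{-10}$.

Consider a clean slot, and let $J'$ indicate an irregular entry. Neither the passage of $i$ from live to spent nor the emptying of another spent relay increases $Z$. Hence the increment of $Z$ is at most
$$\xi=\begin{cases}-H_i+wJ_i/\Pi+CJ'/p,&i\text{ empty},\\ X_i-H_i-wU_i/\Pi+CJ'/p,&i\text{ live},\\ w(J_i-U_i),&i\text{ spent}.\end{cases}$$
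In a clean slot, $\mathbb E_tJ'=O(p\varepsilon^6)$, $\mathbb E_t|\xi|=O(1)$ and $\mathbb E_t\xi^2=O(1/p)$. If the slot is also not exceptional, we have the following bounds.

- If $i$ is empty, then $u\le\Pi+O(\varepsilon^6)$. By (7), $\mathbb E_t\xi\le-\delta_i+b\delta_i(1-\delta_i)+O(\varepsilon^6)\le O(\varepsilon^6)$.
- If $i$ is live, it is the only live relay, so $\mathbb E_tU_i\ge p(\Pi-O(\varepsilon^6))$. Again $\mathbb E_t\xi\le O(\varepsilon^6)$.
- If $i$ is spent, then $f_r'(Z)=1$ and $\mathbb E_t\xi\le-cu$ by (8). If moreover $L=0$, then $u\ge c$.

The last term of (12) contributes $O(1/(pr))=O(\varepsilon^2)$ per slot.

At the start of a run of non-clean slots we have $L\le2$, and hence $f_r(Z)\ge w(Q_i-2)$. At all times, $f_r(Z)\le wQ_i+O(r)$. Over such a run, or any initial part of it, $f_r(Z)$ thus increases by at most $O(r)$ plus $w$ times the number of entries. All these entries are irregular. By (11), the runs contribute $O(\lambda r+\varepsilon^6)=O(\varepsilon^2)$ per slot.

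Summing the increments, and using $f_r\ge0$ and (9), we obtain
$$\langle\text{clean},\ L=0,\ i\text{ spent}\rangle=O(\varepsilon^2).\tag{13}$$

It remains to count the clean slots with $L=1$ and a spent relay. A run of these can begin only after a run of non-clean slots, an irregular entry, or an entry in a slot counted in (13) for some $i$. These runs therefore begin with frequency $O(\lambda+p\varepsilon^2)=O(p\varepsilon^2)$. In each non-exceptional slot of such a run, the live packet departs with probability at least $cp$, which ends the run. With (9), the frequency of these slots is $O(\varepsilon^2)$. ∎

**4) The relays of $\mathcal A$ spend almost all their energy.** Let $m=|\mathcal A|$ and $\ell=\varepsilon^{-13}$, and define
$$\Lambda=\sum_{i\in\mathcal A}B_i+\frac\sigma\lambda\cdot(\text{number of packets at }S_2\text{ and }\mathcal C).$$
Let $K=\sum_{i\in\mathcal A}X_i$, and let $Y$ indicate a lone transmission by a relay of $\mathcal C$. The increment of $\Lambda$ satisfies
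$$\mathbb E_t\Delta\Lambda=1-\zeta-\mathbb E_t(K+Y),\qquad\mathbb E_t(\Delta\Lambda)^2=O(1/\lambda).\tag{14}$$
We have $K+Y\ge1$ unless $I$ occurs or a source transmits. The latter has probability $O(\varepsilon^2)$, so
$$\mathbb E_t\Delta\Lambda\le u-\zeta/2.\tag{15}$$

**Lemma IV.3.** $\langle\Lambda\ge(m+1)\ell\rangle=O(\varepsilon)$ *and* $\lim_k\Lambda(t_k)/t_k=O(\varepsilon)$.

*Proof.* Apply (12), (14) and (15) to $f_\ell(\Lambda-(m+1)\ell)$. Since $1/(\lambda\ell)=\varepsilon$, we get
$$\lim_k\frac{\Lambda(t_k)}{t_k}+\frac\zeta2\langle\Lambda\ge(m+1)\ell\rangle\le\langle I,\ \Lambda>m\ell\rangle+O(\varepsilon).$$
Call a slot *vacant* if it is free and $\mathcal A$ holds no packet. By (10) and Lemma IV.2, $\langle I,\text{ not vacant}\rangle=O(\varepsilon^2)$. In a vacant slot with $\Lambda>m\ell$, some $B_i$ exceeds $\ell$. It therefore suffices to prove that, for each $i\in\mathcal A$,
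$$\langle\text{vacant},\ B_i>\ell\rangle=O(\varepsilon).\tag{16}$$

Sample the transmission coins and link outcomes in every slot, whether or not they are used, with one common link outcome for $\mathcal C$. In a slot counted in (16), an entry at $i$ has probability $b\delta_ip$. Consider the following three independent events in the subsequent slots.

(a) During the first $2/p$ slots, $S_1$ is silent and the link of $i$ is always erased. This has probability at least $c$.

(b) A packet arrives at $S_2$ during the first $1/p$ slots. This has probability at least $\lambda/(2p)$.

(c) In at least one of the second $1/p$ slots, the coin of $S_2$ says transmit and that of $i$ says stay silent. Moreover, in none of the first $\ell$ slots does the coin of $i$ say stay silent while the link of $\mathcal C$ is good. This has probability at least $1-(1-p)^{1/p}-\ell\varepsilon^6\lambda/\sigma\ge1/2$.

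Relay $i$ has enough energy for all $\ell$ slots. On these events, a packet reaches $\mathcal C$ within $2/p$ slots, while $i$ still holds its own. Neither packet can then leave during the rest of the $\ell$ slots.

Thus each slot counted in (16) starts, with conditional probability at least $c\lambda$, a busy period of $i$ of length at least $\ell$. Such periods begin with frequency at most $1/\ell$. The left side of (16) is therefore at most $1/(c\lambda\ell)=O(\varepsilon)$. ∎

**5) The fraction of idle slots.**

**Lemma IV.4.** $\langle I\rangle=\zeta+O(\varepsilon)$.

*Proof.* We first show that $\langle K\ge2\rangle=O(\varepsilon)$. A clean slot with two nonempty relays in $\mathcal A$ has a spent relay, and is covered by Lemma IV.2. Call a slot *crowded* if it is not clean and at least two relays of $\mathcal A$ are nonempty.

A run of crowded slots can begin only after an irregular entry, or after an arrival at $S_2$ in a clean slot with a spent relay. By (11) and Lemma IV.2, such runs begin with frequency $O(\varepsilon^{14}+\lambda\varepsilon^2)=O(\varepsilon^{14})$.

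In each crowded run, mark the first slot with $\Lambda<(m+1)\ell$, if there is one, and all later slots of the run. Whether a slot is marked is known at its start. Unmarked crowded slots have frequency $O(\varepsilon)$ by Lemma IV.3. Since $\Lambda\ge0$, its increments over the marked slots of a run sum to at least $-(m+1)\ell$. By (15) and (10),
$$\frac\zeta2\langle\text{marked}\rangle\le\langle I,\text{ not clean}\rangle+O(\ell\varepsilon^{14})=O(\varepsilon).$$
Hence $\langle K\ge2\rangle=O(\varepsilon)$.

Finally, $K+Y=1-\mathbf 1_I$ unless $K\ge2$ or a source transmits. Averaging (14) gives
$$\lim_k\Lambda(t_k)/t_k=\langle I\rangle-\zeta+O(\varepsilon),$$
and Lemma IV.3 completes the proof. ∎

**6) Return to the original system.** We check that both hypotheses of step 2 sustain themselves. By (7) and Lemma IV.4, the departure rate of $S_1$ is
$$\frac{\theta}{1-\theta}\big(\zeta+O(\varepsilon)\big)<\frac{\kappa\theta}{1-\theta},\tag{17}$$
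and the right side is its arrival rate.

By (8), each queue of $\mathcal A$ has nonpositive drift while it is nonempty. Summing its increments since it was last empty, the martingale strong law gives $Q_i(t)=o(t)$. Departures from $\mathcal A$ therefore have the same frequency as entries. By (7), lone transmissions from $\mathcal A$ have frequency at least $bg\langle I\rangle$. No relay of $\mathcal C$ transmits in those slots or in idle slots. Hence
$$\sum_{j\in\mathcal C}\langle X_j\rangle\le1-\zeta-bg\zeta+O(\varepsilon)=g-bg(\zeta-\kappa_0)+O(\varepsilon)<g'.\tag{18}$$

Let $\tau_k$ be the time that the $k$th packet spends in $\mathcal C$. This packet departs with probability at least $c\varepsilon^{6m}\lambda$ per slot. For fixed $\varepsilon$, the $\tau_k$ thus have bounded second moments, and $\sum_k\tau_k^2/k^2<\infty$ almost surely. In particular, $\tau_k=o(k)$.

In the hypothetical system, the labels of the relays of $\mathcal C$ that receive successive packets are i.i.d. and independent of $(\tau_k)$. Kolmogorov's strong law, applied conditionally on $(\tau_k)$, shows that relay $j$ accounts for a fraction $\delta_j/g'$ of the left side of (18). Thus
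$$\langle X_j\rangle<\delta_j\qquad(j\in\mathcal C).\tag{19}$$

The margins in (17) and (19) do not depend on $(t_k)$. Consequently, cumulative departures minus arrivals at $S_1$ tend to $-\infty$ at a linear rate. So do cumulative transmissions minus harvests at each $j\in\mathcal C$. Let $M$ be the supremum of all these differences over time. It is almost surely finite, so we can choose an integer $T\ge1$ with $\Pr(M<T)>0$.

We finish with an indistinguishability argument of the kind introduced in [2]. Start the original network empty. With positive probability, all of the following happen in each of the first $T$ slots:

- $S_1$ receives a packet and stays silent;
- $S_2$ receives nothing;
- every relay of $\mathcal C$ harvests, and no relay of $\mathcal A$ does.

From then on, drive the original and hypothetical systems with the same random variables. On $\{M<T\}$, neither the queue of $S_1$ nor any battery of $\mathcal C$ ever empties, so the two systems make the same transmissions forever. By (17), the queue of $S_1$ grows linearly. The access rates $\theta$ and $\varepsilon^2$ of the sources tend to zero with $\varepsilon$. This proves Proposition III.2. ∎

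## V. Proof of Theorem III.1

*(i)* The function $\kappa^*$ is continuous, and it is unchanged when zero coordinates are appended. Proposition III.1 therefore gives $\kappa_{\rm wc}(\boldsymbol\delta)\ge\kappa^*(\boldsymbol\delta)$.

Suppose that $n=2m$ and that all rates equal $\delta<1/m$. Split the nodes into two sets of size $m$. Proposition III.2 gives
$$\kappa_{\rm wc}(\boldsymbol\delta)\le\frac{1-m\delta}{1+m\delta/(1-\delta)}=\kappa^*(\boldsymbol\delta).$$

*(ii)* Put $\bar\delta=\max_i\delta_i$, $g_0=\min(G/2,1)$ and $\varphi(x)=(1-x)/(1+x)$. Then $\varphi(g_0)=((2-G)/(2+G))^+$.

If $G\le2$, the inequality $\sum_i\alpha_i\le G/(1-\bar\delta)$ and part (i) give
$$\kappa_{\rm wc}\ge(1-\bar\delta)\varphi(g_0)\ge\varphi(g_0)-\bar\delta .$$
If $G>2$, the lower bound is trivial.

For the upper bound, let $\mathcal A$ be the longest initial segment of the nodes whose total rate $g$ is less than $g_0$, and let $\mathcal C$ be the rest. Then $g_0-\bar\delta\le g<1$ and $g\le g'$. If $\mathcal A$ is nonempty, Proposition III.2 gives $\kappa_{\rm wc}\le\kappa_0\le\varphi(g)$.

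If $\mathcal A$ is empty, then $\varphi(g)=1$ and the same bound holds. Indeed, give node $1$ the arrival rate $\delta_1$ and a single link with $p_{1D}=1-\delta_1$, and give the other nodes no traffic. This network has $\kappa=1$ and is divergent.

Since $|\varphi'|\le2$ on $[0,1]$, in both cases $\kappa_{\rm wc}\le\varphi(g_0)+2\bar\delta$.

*(iii)* Apply Proposition III.2 with two relays in each set, all of rate $\delta<1/2$. As $\delta\uparrow1/2$ we have $\kappa_0\to0$, so we may take $\kappa<\gamma/17$. When the access rates of the sources are small, $\kappa_{\rm sat}\ge1/17$ and $\sum_i\alpha_i\le5$. Then $\sum_is_i\le5\kappa<\gamma$, and (2) gives $p_is_i<\gamma\mu_i^s$ for every $i$. ∎

## VI. Conclusions

The two-node inner bound for energy harvesting random access can be written either as $\kappa<\prod_i(1-a_i)$ or as $\kappa<(2-\sum_ia_i)/(2+\sum_i\alpha_i)$. In larger relay networks the first form can fail by an arbitrarily large factor. The second always ensures weak stability, and it is sharp in the sense of Theorem III.1. With many small nodes, an aggregate harvesting rate of two units per slot is the point at which the guaranteed throughput vanishes. Capping each transmission probability at the harvesting rate restores the saturation bound.

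Our extremal networks use relays with poor links, some of which transmit with probability one. We do not know whether the saturation bound can fail without relaying, or with fewer than six nodes. It also remains open whether (4) implies that the queue lengths converge in distribution.
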